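# Target Defense against Fleeing Intruders: Exact Capture Exponents for Line-of-Sight Evasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single defender guards a circular target against slower intruders that enter at random angles, one every $T$ time units. An intruder that detects the defender flees along the line of sight. We determine the exponent of the optimal capture fraction as $T\to0$, for every speed ratio $0<\nu<1$. We assume point capture, a defender confined to a large enough disc strictly inside the entry circle, and alerted intruders that can track the defender beyond their detection range and do not resume the attack. Against intruders without sensors, the optimal fraction has order $T^{1/2}$. If detection occurs at a fixed range, it is $T^{1/4+o(1)}$, so fleeing harms the intruders at every speed. The defender times its engagements so that many intruders later line up, and a Kakeya-type inequality for curves shows that no strategy has a better exponent. If detection occurs at random, at an inverse-power rate such as the inverse-cube law, the optimal fraction is $T^{1/(2-\nu)+o(1)}$. The same flight then helps the intruders at every speed.

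**Keywords:** Target defense, pursuit-evasion, limited sensing, dynamic vehicle routing, circular Kakeya problem.

## I. Introduction

This paper studies how many intruders one defender can capture when they arrive in quick succession and run away once they notice it. The problem joins pursuit-evasion games [1], in which a few opponents react to each other, with dynamic vehicle routing, in which many demands do not react at all.

For intruders that never react, a square-root law is known. Smith, Bopardikar and Bullo [2] and Bajaj and Bopardikar [3] bound the capture fraction by $O(\lambda^{-1/2})$ at Poisson arrival rate $\lambda$, and attain this order for slow intruders. Teams of defenders facing non-reacting attacks are studied in [4]. For intruders that react, the exact analyses known to us concern few agents, such as the two evaders of [5], or one intruder at a time [6], [7].

The closest work is that of Pourghorban and Maity [8], who introduced periodically arriving intruders with a limited sensing range. Their key observation is that the defender sees first, and therefore chooses when and where each engagement starts. Their strategies complete one engagement before beginning the next, so their capture fraction is $O(T)$ for period $T$. This leaves two questions. What can an optimal defender achieve when engagements may overlap? And does sensing still benefit the intruders?

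We answer both questions, at the level of exponents, for intruders that flee along the line of sight. This classical rule maximizes the time to capture in a one-on-one chase [1]. It differs from the rule in [8], where only the pursued intruder evades and it heads for a point of an Apollonius circle. We optimize over all defender strategies, but not over evasion rules.

Under the assumptions of Section II, which confine the defender to a disc and prescribe what alerted intruders do, our contributions are as follows.

(i) For detection at a fixed range, the optimal capture fraction is $T^{1/4+o(1)}$. This is much larger than the order $T^{1/2}$ available against blind intruders.

(ii) For random detection at an inverse-power rate, it is $T^{1/(2-\nu)+o(1)}$, which is much smaller.

(iii) If intruders instead resume their attack whenever the defender is out of range, and the defender has enough room, the optimal fraction stays bounded away from zero as $T\to0$.

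Our upper bounds balance the size of a net of curves against the number of random points near one curve, as in the "connect the dots" problem [9]. The upper bound in (i) also uses the extension by Pramanik, Yang and Zahl [11] of Wolff's theorem on circles [10].

Section II states the model and the main theorem. Section III analyzes the two phases of an encounter. Section IV constructs the strategies, Section V proves the matching upper bounds, and Section VI concludes.

*Notation:* Vectors are bold, $\hat{\mathbf u}(\theta)=[\cos\theta,\sin\theta]^\intercal$, $\mathbf e=\hat{\mathbf u}(0)$ and $\mathbf e^\perp=\hat{\mathbf u}(\pi/2)$. A planar set $E$ has area $|E|$ and closed $\delta$-neighborhood $E^\delta$. Positive constants $c,C$ may change from line to line and never depend on $T$. We write $X\lesssim Y$ if, for every $\varepsilon>0$, $X\le C_\varepsilon T^{-\varepsilon}Y$ for all small $T$.

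## II. Preliminaries

### A. Problem Formulation

The geometry and the arrivals follow [8]. The target is the disc of radius $r_{\rm T}$ about the origin. The *Target Sensing Region* (TSR) is the annulus between the radii $r_{\rm T}$ and $R=r_{\rm T}+\rho_{\rm T}$. Let $\mathcal B$ be the closed disc of radius $R$.

Intruder $i$ appears at time $iT$ at an independent uniform angle $\theta_i$. Until it detects the defender, it follows its *radial course*
$$\mathbf y_i(t)=\big(R-\nu(t-iT)\big)\hat{\mathbf u}(\theta_i),\qquad 0\le t-iT\le\rho_{\rm T}/\nu,$$
where $0<\nu<1$.

The defender's position $\mathbf p(t)$ moves at speed at most $1$ in the *arena* $\|\mathbf p\|\le R_{\rm D}$, where $R_{\rm D}<R$. We call any such motion a *path*. The defender observes the intruders in the TSR, including which of them are alerted. It may use any causal strategy, possibly randomized.

An intruder that has detected the defender is *alerted* and obeys
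$$\dot{\mathbf x}=\mathbf V(t,\mathbf x)\triangleq\nu\,\frac{\mathbf x-\mathbf p(t)}{\|\mathbf x-\mathbf p(t)\|}.\tag{1}$$
An intruder is captured when its range $d=\|\mathbf x-\mathbf p\|$ is zero, and it breaches when it reaches the target. An alerted intruder escapes for good when it is on the outer boundary of the TSR, or when $d$ reaches the *tracking range* $\rho_{\rm B}$. We allow $\rho_{\rm B}=\infty$.

We compare three detection laws.

- **Blind:** detection never occurs.
- **Definite range:** detection occurs at the first time that $d\le\rho_{\rm A}$, as in [8].
- **Random:** detection occurs at rate $\mu d^{-q}$ while $d\le\rho_{\rm A}$, where $\mu>0$ and $q>1$. That is, it occurs when the integrated rate reaches an independent unit exponential threshold, which is hidden from the defender.

The definite-range law and the inverse-cube law ($q=3$) are the standard models of search theory [12].

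Let $N(t)$ be the number of captures by time $t$. The optimal capture fraction is
$$J^*(T)=\sup_{\text{strategies}}\ \mathbb E\Big[\liminf_{t\to\infty}\frac{N(t)}{\lfloor t/T\rfloor}\Big].$$

### B. Parametric Assumption and Main Result

We assume throughout that
$$\rho_{\rm A}<\rho_{\rm B}\le\infty,\qquad \max\Big\{\rho_{\rm A},\ r_{\rm T}+\frac{\nu\rho_{\rm A}}{1-\nu}\Big\}<R_{\rm D}<R.\tag{2}$$
The first condition says that a track can be held somewhat farther than it can be acquired. The second leaves room for one straight chase. The assumption $(1+\frac{2\nu}{1-\nu^2})\rho_{\rm A}\le\rho_{\rm T}$ of [8] guarantees that such an $R_{\rm D}$ exists.

**Theorem 1.** Fix all parameters other than $T$, subject to (2), and let $\varepsilon>0$. The following hold for all sufficiently small $T$.

(a) For blind intruders, $\ cT^{1/2}\le J^*(T)\le CT^{1/2}$.

(b) For definite-range detection,
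$$cT^{1/4}\le J^*(T)\le C_\varepsilon T^{1/4-\varepsilon}.$$

(c) For random detection,
$$c_\varepsilon T^{\frac1{2-\nu}+\varepsilon}\le J^*(T)\le C_\varepsilon T^{\frac1{2-\nu}-\varepsilon}.$$

The upper bounds hold even if the defender knows all entry angles in advance. △

**Remark 1.** An intruder with a definite-range sensor can imitate the random law by delaying its reaction with a private coin. Without communication, and without changing how they flee, the intruders thereby raise the exponent from $1/4$ to $1/(2-\nu)$. △

### C. Flight Flow

Fix a path. A *flight* is a solution of (1). Let $\Phi_{s,t}$ map the position of a flight at time $s$ to its position at the earlier or later time $t$. Write $\mathbf x-\mathbf p=d\,\hat{\mathbf u}(\varphi)$ and $\dot{\mathbf p}=v_\parallel\hat{\mathbf u}(\varphi)+v_\perp\hat{\mathbf u}(\varphi+\pi/2)$. Then
$$\dot d=\nu-v_\parallel,\qquad \dot\varphi=-v_\perp/d,\qquad \operatorname{div}\mathbf V=\nu/d.\tag{3}$$
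We set $a=\nu/(1-\nu)$.

Fix a smooth concave function $\chi$ on $[0,\infty)$ with $\chi(z)=2z$ near $0$ and $\chi=1$ on $[1,\infty)$. For small $r>0$, the field *smoothed at scale $r$* is $\chi(d/r)\mathbf V$. It equals $\mathbf V$ where $d\ge r$, and it is the gradient of a smooth convex function. Its backward flow maps are therefore 1-Lipschitz diffeomorphisms of the plane. They map $\mathcal B$ into itself, since they move points toward the defender. The divergence of the smoothed field is nonnegative everywhere. On $\mathcal B$ it is at least $\nu\chi(d/r)/d\ge\nu/(2R)$.

### D. Background Results

**Lemma 1** ([11]). Let $L\ge1$ and $\varepsilon>0$. Let $f_t$, with $t$ in a subinterval of $[0,1]$, be smooth functions on $[0,1]$ with $\|f_t\|_{C^3}\le L$. Suppose that every difference $g=f_t-f_s$ satisfies
$$\|g\|_{C^2}\le L|t-s|,\qquad \min_{[0,1]}\big(|g|+|g'|+|g''|\big)\ge|t-s|/L.$$
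Let $G_t$ be the vertical $\delta$-neighborhood of the graph of $f_t$, where $0<\delta<1$. Then, for every $\delta$-separated set of parameters,
$$\Big\|\sum\nolimits_t\mathbf 1_{G_t}\Big\|_{L^{3/2}(\mathbb R^2)}\le C(L,\varepsilon)\,\delta^{-\varepsilon}.\qquad\triangle$$

This is the full-dimensional case of the $L^{3/2}$ estimate for cinematic families in [11, Theorem 1.7]. Our family is bi-Lipschitz in $C^2$ to an interval, which gives the doubling and non-concentration hypotheses there. The case of circles is due to Wolff [10].

A $\delta$-*net* of a family is a subfamily that comes within $\delta$ of every member in the supremum norm. We use two classical bounds [13].

- **(N1)** The paths on a time interval of length at most $1$ have a $\delta$-net of size at most $\exp(C/\delta)$.
- **(N2)** Maps from a fixed planar disc or annulus to $\mathbb R^2$, with $C^k$ norm at most $L$, have a $\delta$-net of size at most $\exp(C_k(L/\delta)^{2/k})$.

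**Lemma 2.** If $\mathbb E\,e^{X_k-2\Lambda_k}\le1$ for $k=1,\dots,m$, then $\mathbb E\max_kX_k\le\ln m+2\,\mathbb E\max_k\Lambda_k$. △

*Proof.* Jensen's inequality gives $\exp\big(\mathbb E\max_k(X_k-2\Lambda_k)\big)\le m$. ∎

Since $e-1<2$, the hypothesis holds for a sum $X$ of independent indicators with mean $\Lambda$. By the exponential supermartingale, it also holds for a counting process $X$ with unit jumps and integrated intensity $\Lambda$ [14].

## III. Game Phases

As in [8], an encounter has a *partial information phase* before detection and a *full information phase* after it. We first bound how strongly the defender can concentrate intruders by alerting them. We then describe the positions from which an alerted intruder can be captured.

### A. Partial Information Phase

**Lemma 3.** (a) Let $\ell\ge T$. The expected number of radial courses that visit a given disc of radius $\ell$ during a given time interval of length $\ell$ is at most $C\ell^2/T$.

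(b) Suppose that a subset $W$ of the TSR contains a segment of length $\ell\ge2T$ on each ray in an angular interval of length $\omega$. At any time $t\ge\rho_{\rm T}/\nu$, it contains some $\mathbf y_i(t)$ with probability at least $1-e^{-\omega\ell/(4\pi T)}$. △

*Proof.* The radii $\|\mathbf y_i(t)\|$ are deterministic, at least $r_{\rm T}$, and spaced by $\nu T$. In (a), at most $C\ell/T$ indices are possible, each with probability at most $C\ell$. In (b), each segment contains at least $\ell/(2T)$ of these radii. The probabilities of the independent events $\{\mathbf y_i(t)\in W\}$ thus sum to at least $\omega\ell/(4\pi T)$. ∎

**Definition 1** (Engagement Front). Fix a path and a window $[t_0,t_1]$. For $t$ in the window, the *engagement front* $\Gamma_t$ is the image under $\Phi_{t,t_1}$ of the circle of radius $\rho_{\rm A}$ about $\mathbf p(t)$. △

Intruders alerted on that circle at time $t$ lie on $\Gamma_t$ at time $t_1$. Older fronts are flatter, which limits their overlap.

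**Lemma 4.** There is a constant $0<\tau_1\le\min\{1,\rho_{\rm A}/10\}$ with the following property. Fix $L\ge1$ and $\varepsilon>0$. For all small $h$, every path and every window of length $\tau_1$,
$$\Big\|\sum\nolimits_{0\le j\le\tau_1/h}\mathbf 1_{(\Gamma_{t_0+jh})^{Lh}}\Big\|_{L^{3/2}}\le C_{L,\varepsilon}h^{-\varepsilon}.\qquad\triangle$$

*Proof.* Use polar coordinates $(\varrho,\varphi)$ about $\mathbf p(t_0)$ on the annulus $\rho_{\rm A}/2\le\varrho\le2\rho_{\rm A}$. Write $\Phi_{t_1,t}(\mathbf x)-\mathbf p(t)=F\,\mathbf n$, with $F>0$ and $\|\mathbf n\|=1$. These flights keep a range of at least $\rho_{\rm A}/4$, where all spatial derivatives of $\mathbf V$ are bounded. Hence
$$F=\varrho+O(\tau_1),\qquad \mathbf n=\hat{\mathbf u}(\varphi)+O(\tau_1)$$
in every spatial $C^k$ norm, uniformly over paths. For small $\tau_1$, the front $\Gamma_t=\{F=\rho_{\rm A}\}$ is a graph $\varrho=f_t(\varphi)$, with $f_t=\rho_{\rm A}+O(\tau_1)$ in $C^3$.

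By (3), $\partial_tF=\nu-\dot{\mathbf p}\cdot\mathbf n$ for almost every $t$. Thus, in $C^2$,
$$\partial_tf_t=-\partial_tF/\partial_\varrho F=\dot{\mathbf p}(t)\cdot\hat{\mathbf u}(\varphi)-\nu+O(\tau_1).$$
Integrate from $s$ to $t$ and put $g=f_t-f_s$. Then $\|g\|_{C^2}\le C|t-s|$. Since $\hat{\mathbf u}+\hat{\mathbf u}''=0$, the defender's motion cancels in
$$g+g''=-\nu(t-s)+O(\tau_1|t-s|).$$
For small $\tau_1$, this gives $|g|+|g''|\ge\nu|t-s|/2$.

Now split the angles into unit intervals and the indices into boundedly many $CLh$-separated classes, and apply Lemma 1. Polar coordinates distort lengths and areas on the annulus by bounded factors. ∎

### B. Full Information Phase

**Definition 2** (Catchment). The *catchment* of a path at time $t_0$ is the set of points whose flight, started at $t_0$, eventually meets the defender. △

There is no deadline in this definition, so the defender may herd intruders for as long as it likes.

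Fix a small $r$. Let $\Psi_j$ be the backward flow, from time $t_0+jr$ to time $t_0$, of the field smoothed at scale $r$. Let $\mathbf q_j$ be a point of $r\mathbb Z^2$ nearest to $\mathbf p(t_0+jr)$. Let $m$ be the least integer with $\pi R^2e^{-\nu mr/(2R)}\le r^{2+a}$, so that $m\le Cr^{-1}\ln(1/r)$. Define
$$A_j=\Psi_j\big(\{\|\mathbf x-\mathbf q_j\|\le4r\}\big)\quad(0\le j<m),\qquad A_m=\Psi_m(\mathcal B).$$

**Lemma 5.** For every path, the following hold.

(a) The catchment lies in $A_0\cup\dots\cup A_m\subset\mathcal B$.

(b) For $j<m$, the boundary of $A_j$ is a curve of length at most $8\pi r$. For $\ell>0$, the part of $A_j$ at distance at least $\ell$ from $\mathbf p(t_0)$ has area at most $Cr^2(r/\ell)^a$.

(c) The boundary of $A_m$ is a curve of length at most $2\pi R$, and $|A_m|\le r^{2+a}$.

(d) The catchment is covered by $Cr^{-1}\ln(1/r)$ squares of the grid $r\mathbb Z^2$. △

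*Proof.* (a) A flight follows the smoothed field until its range is first at most $r$. If this happens in $[t_0+jr,t_0+(j+1)r)$ with $j<m$, its range at time $t_0+jr$ is at most $3r$, so it started in $A_j$. If it happens later, the flight is in $\mathcal B$ at time $t_0+mr$, because the backward flow preserves $\mathcal B$.

(b) The length bound holds because $\Psi_j$ is a 1-Lipschitz diffeomorphism. For the area bound we may assume $\ell>5r$. Along the trajectories in question, the range falls from at least $\ell$ to at most $5r$. While $d\ge r$, (3) gives $\dot d\ge-(1-\nu)$. The time integral of the divergence is therefore at least
$$\int_{5r}^{\ell}\frac{\nu}{z}\,\frac{\mathrm dz}{1-\nu}=a\ln\frac{\ell}{5r}.$$
Liouville's formula gives the claim.

(c) Use the Lipschitz bound, the lower bound $\nu/(2R)$ on the divergence, and the choice of $m$.

(d) Each $A_j$ with $j<m$ has diameter at most $8r$. By (c), $A_m$ contains no disc of radius $r$, so it lies within $r$ of its boundary. ∎

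Random detection requires a finer description. Although the sets $A_j$ are much thinner than $r$, few descriptions suffice for all paths.

**Lemma 6.** Let $r=T^{1/(2+a)}$, and let $d_0$ be a fixed negative power of $\ln(1/T)$. There is a family $\mathcal E$ of Borel sets, independent of the path, with
$$\ln\#\mathcal E\lesssim1/r,\qquad \max_{E\in\mathcal E}|E^{3T}|\lesssim T/r.$$
For every path, one member of $\mathcal E$ contains all points of the catchment at distance at least $d_0/2$ from $\mathbf p(t_0)$. △

*Proof.* Consider the smoothed backward flow over one step, from $t_0+(j+1)r$ to $t_0+jr$. Cover $\mathcal B$ by the disc of radius $8r$ about $\mathbf q_j$ and $O(\ln(1/r))$ concentric dyadic annuli. On a region of size $\ell$, rescale space and time by $1/\ell$. The field then has bounded spatial derivatives of every order along the trajectories, and the step lasts at most one time unit. So the rescaled map has $C^k$ norm at most $C_k$.

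By (N2), the one-step maps on each region have a $T^2$-net of size $\exp(C_kT^{-4/k})$. Call two paths *alike* if they have the same points $\mathbf q_j$ and are assigned the same net element for every step and region. Since $k$ is arbitrary, the logarithm of the number of classes is $\lesssim1/r$.

Choose a representative $\bar{\mathbf p}$ of each class, with sets $\bar A_j$. One-step maps are 1-Lipschitz and preserve $\mathcal B$, so errors only add under composition. As $r\ge\sqrt T$, the maps $\Psi_j$ of alike paths differ on $\mathcal B$ by at most $2mT^2\le T$. Thus $A_j\subset\bar A_j^{\,T}$, and we may take
$$E=\Big\{\mathbf x\in\bigcup\nolimits_j\bar A_j^{\,T}:\ \|\mathbf x-\bar{\mathbf p}(t_0)\|\ge d_0/3\Big\}.$$
A point of $E^{3T}$ either lies in some $\bar A_j$ at distance at least $d_0/4$ from $\bar{\mathbf p}(t_0)$, or lies within $4T$ of some $\partial\bar A_j$. By Lemma 5,
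$$|E^{3T}|\le Cm\big(r^{2+a}d_0^{-a}+rT\big)+CT\lesssim T/r.\qquad∎$$

## IV. Defender Strategy

All our strategies run in cycles of bounded length. The defender waits at a fixed *station* for time $\rho_{\rm T}/\nu$, performs a maneuver, and returns. We pad the cycle to a fixed multiple of $T$ and count only selected intruders that appeared during it. The counts in different cycles are then independent and identically distributed. By the law of large numbers, an expected count of at least $c/h$ per cycle gives
$$J^*(T)\ge cT/h.\tag{4}$$

### A. Focusing Strategy

Here detection has a definite range. Alerted intruders on one ray from the defender can all be captured in a single straight run. Traced backward in time, a piece of that ray becomes a moving arc. The defender will alert selected intruders exactly when they cross this arc.

Suppose that the circle of radius $\rho_{\rm A}$ about the defender osculates the arc. Then a displacement of size $h$ reaches a piece of the arc of length about $h^{1/3}$. About $h^{4/3}/T$ intruders cross that piece in time $h$, which suggests $h=T^{3/4}$. We first show that osculation can be arranged and maintained.

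**Lemma 7.** There are constants $r_0\in(r_{\rm T},R_{\rm D})$ and $\tau_0,s_1>0$, a path $\mathbf p^0$ in the interior of the arena starting at time $-\tau_0$, and a smooth regular arc of flights $\mathbf x(t,s)$, $|s|\le s_1$, with the following properties.

(a) $\mathbf x(0,0)=r_0\mathbf e$, $\ \mathbf p^0(0)=(r_0-\rho_{\rm A})\mathbf e$, and $\partial_s\mathbf x(0,0)\perp\mathbf e$.

(b) Each flight meets the defender in bounded time. From time $0$ until then, it stays in the interior of the TSR at range less than $\rho_{\rm B}$.

(c) On $[-\tau_0,0]$, the path is $C^1$ with speed $\nu$, and $\dot{\mathbf p}^0(0)=\nu\mathbf e$. On this interval there is a continuous function $s_0(t)$ with $s_0(0)=0$ and
$$\big|\,\|\mathbf x(t,s)-\mathbf p^0(t)\|-\rho_{\rm A}\big|\le C|s-s_0(t)|^3.\tag{5}$$
△

*Proof.* **Step 1: evolution of an arc.** For an arc carried by (1), let $\ell$ be arc length, $\vartheta$ the tangent angle and $\kappa=\partial_\ell\vartheta$. Put
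$$\psi=\varphi-\vartheta,\qquad S=\sin\psi,\qquad K=-d\kappa,\qquad M=-d^2\partial_\ell\kappa.$$
Differentiation along the arc gives
$$\partial_\ell d=\cos\psi,\qquad d\,\partial_\ell\psi=K-S,\qquad d\,\partial_\ell K=M+K\cos\psi.\tag{6}$$
The tangential and normal components of $\partial_\ell\mathbf V$ are $\nu S^2/d$ and $\dot\vartheta=-\nu S\cos\psi/d$. The first gives $\partial_t\partial_\ell=\partial_\ell\partial_t-(\nu S^2/d)\partial_\ell$. Applying this to $\vartheta$ and then to $\kappa$, and using (6), we obtain
$$-d^2\dot\kappa=\nu\big[(1-3S^2)K-2S+3S^3\big],$$
$$-d^3\,\partial_t\partial_\ell\kappa=\nu\big[(1-4S^2)M+P(S,K)\cos\psi\big],$$
where
$$P(S,K)=-6SK^2+(18S^2-3)K+6S-15S^3.$$

Follow one marked flight backward in time. Let a prime denote the derivative in the rescaled time $\sigma$, where $\mathrm d\sigma=-\mathrm dt/d$. Together with (3), we get
$$\begin{aligned}(\ln d)'&=v_\parallel-\nu,\\ \psi'&=v_\perp-\nu S\cos\psi,\\ K'&=v_\parallel K-\nu(2-3S^2)(K-S),\\ M'&=\big(2v_\parallel-\nu(3-4S^2)\big)M-\nu P(S,K)\cos\psi.\end{aligned}\tag{7}$$
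We use $\psi$ and $v_\parallel$ as controls, and let the second equation define $v_\perp$. We start from a piece of a ray issuing from the defender, where $\psi=K=M=0$.

**Step 2: turning.** Raise $\psi$ from $0$ to $\pi/2$ with $\psi'=1/4$ and $v_\parallel=0$, pausing twice.

- At $\psi=\pi/4$, pause with $v_\parallel=\nu/2$. Then $K'=\nu\sqrt2/4$.
- At $\psi=\pi/3$, pause with $v_\parallel=-\nu/4$. Then $K'=-\nu\sqrt3/8$.

The speed limit holds because $|v_\parallel|\le1/2$ and $|v_\perp|\le3/4$. The equation for $K$ is scalar and linear. Its final value is therefore affine in the two pause lengths, with coefficients of opposite signs. So every value in $[0,1]$ is attained in a uniformly bounded rescaled time.

**Step 3: approach.** Fix $v_0\in(\nu,1)$ and put $K_*=\nu/(\nu+v_0)$. End Step 2 at $K=K_*+\delta$, where $\delta>0$ is small. Continue with $\psi=\pi/2$ and $v_\parallel=v_0$. Then $K'=(\nu+v_0)(K-K_*)$, and we stop when $K=1$.

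If $M=0$ at that moment, replace $\psi$ by $\pi/2-\eta b(\sigma)$. Here $b\ge0$ is a nonzero smooth bump supported inside this step. For small $\eta$ the speed limit still holds, since $v_0<1$. The quantities $S$ and $K$ and the stopping time change by $O(\eta^2)$, while $\cos\psi=\eta b+O(\eta^3)$. On the support of $b$,
$$P(1,K)=-3(1-K)(3-2K)<0.$$
By (7), the final value of $M$ changes by a nonzero multiple of $\eta$, up to $O(\eta^2)$. An arbitrarily small perturbation thus makes $M\ne0$.

**Step 4: positioning.** Call the stopping moment $t=0$. Equation (1) and the speed limit are invariant under rigid motions and under a common scaling of space and time. We may therefore arrange (a).

In forward time, the marked flight first moves along $\mathbf e$ by less than $\nu\rho_{\rm A}/(v_0-\nu)$, up to the small perturbation. Its range meanwhile falls from $\rho_{\rm A}$ to some $d_1$. As $\delta\to0$, the rescaled duration of Step 3 tends to infinity, so $d_1\to0$. The turn, followed by a run along the final ray at unit speed, takes place in a disc of radius $O(d_1)$.

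Choose $r_0$ close to $r_{\rm T}$ and $v_0$ close to $1$. Then choose $\delta$ small, and then $\eta$. By (2), the path stays in the interior of the arena and the marked flight satisfies (b). By continuity, (b) holds on a short arc around it, once the final run is slightly prolonged.

**Step 5: maintaining osculation.** Let $s$ be arc length at time $0$, and write $\mathbf x(t,s)-\mathbf p^0(t)=D\,\mathbf n$ with $\|\mathbf n\|=1$. By (6), at $(t,s)=(0,0)$,
$$D=\rho_{\rm A},\qquad D_s=D_{ss}=0,\qquad D_{sss}=-M/\rho_{\rm A}^2\ne0.$$
For all nearby pairs (defender position, arc) in $\mathbb R^2\times C^3$, the function $D_{ss}$ has a unique zero $s_0$ near $0$. This zero is a Lipschitz function of the pair. Hence
$$\dot{\mathbf p}^0=\nu\,\mathbf n(t,s_0),\qquad \partial_t\mathbf x=\nu\,\mathbf n(t,\cdot)$$
is a locally Lipschitz differential equation in that Banach space. Solve it on a short interval $[-\tau_0,0]$.

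We have $D_t=\nu\big(1-\mathbf n(t,s_0)\cdot\mathbf n(t,s)\big)$, so $D_t=D_{ts}=0$ at $s=s_0$. Along the Lipschitz curve $s=s_0(t)$, almost everywhere,
$$\tfrac{\mathrm d}{\mathrm dt}D_s=D_{ts}+D_{ss}\dot s_0=0,\qquad\text{and hence}\qquad\tfrac{\mathrm d}{\mathrm dt}D=D_t+D_s\dot s_0=0.$$
Thus $D=\rho_{\rm A}$ and $D_s=D_{ss}=0$ along this curve. Taylor's theorem gives (5). ∎

Let $h=T^{3/4}$, and let $\tau\le\tau_0$ be a small constant. For $0\le j<\lfloor\tau/h\rfloor$, let $I_j=[-(j+1)h,-jh]$, with midpoint $m_j$. The defender uses paths of the form
$$\mathbf p(t)=\mathbf p^0(t)+\sum\nolimits_j\lambda_j\operatorname{dist}(t,\mathbb R\setminus I_j)\,\mathbf e,\qquad|\lambda_j|\le\bar\lambda\triangleq\tfrac12\min\{\nu,1-\nu\}.\tag{8}$$
They obey the speed limit and agree with $\mathbf p^0$ after time $0$.

Call intruder $i$ a *candidate* for $I_j$ if $\mathbf y_i(m_j)$ is obtained by a radial shift of at most $\tau h$ from a point $\mathbf x(m_j,s)$ with $|s-s_0(m_j)|\le(\tau h)^{1/3}$.

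> **Algorithm 1: One cycle of the Focusing strategy**
> 1. Wait at the station $\mathbf p^0(-\tau)$. The wait ends at time $-\tau$.
> 2. Plan backward in time. For $j=0,1,\dots$, select the candidate for $I_j$ of least index. Choose $\lambda_j$ so that it is alerted during $I_j$ and its flight lies on the arc $\Sigma=\mathbf x(0,\cdot)$ at time $0$. If there is no candidate, set $\lambda_j=0$.
> 3. Follow (8) through the approach, the turn and the final run.
> 4. Return to the station.

*Proof of the lower bound in Theorem 1(b).* We first show that line 2 can be carried out. During $[-\tau,0]$, the radial courses of all candidates lie in a neighborhood of $r_0\mathbf e$ that shrinks as $\tau,h\to0$. In particular, the candidates are already visible at time $-\tau$.

Near $r_0\mathbf e$, write $\Sigma=\{G=0\}$, with $G$ smooth and $\nabla G(r_0\mathbf e)=\mathbf e$. For a candidate $i$ for $I_j$ and a path (8), define
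$$g(t)=G\big(\Phi_{t,0}(\mathbf y_i(t))\big),\qquad k(t)=\|\mathbf y_i(t)-\mathbf p(t)\|-\rho_{\rm A}.$$
We seek a common zero of $g$ and $k$ in $I_j$. In the following estimates, $C$ is independent of $\tau$.

Since $\dot{\mathbf y}_i$ is close to $-\nu\mathbf e$ and $\mathbf V$ is close to $\nu\mathbf e$,
$$\dot g=\nabla G\cdot D\Phi_{t,0}\,(\dot{\mathbf y}_i-\mathbf V)\le-\nu.$$
For the path $\mathbf p^0$, the definition of a candidate gives $|g(m_j)|\le C\tau h$. Passing to (8) moves the path by at most $h$ for a time at most $\tau$, so it changes $g$ by at most $C\tau h$. For small $\tau$, the function $g$ therefore has a unique zero $t^*$, and
$$|t^*-m_j|\le C\tau h\le h/4.$$
This zero depends only on $\lambda_0,\dots,\lambda_j$, and it is continuous in $\lambda_j$.

By (5), $\|\mathbf y_i(t^*)-\mathbf p^0(t^*)\|$ is within $C\tau h$ of $\rho_{\rm A}$. For $\lambda_j=\pm\bar\lambda$, the defender at time $t^*$ is displaced by at least $\bar\lambda h/4$ along $\pm\mathbf e$, which is nearly the line of sight. For small $\tau$, the two values of $k(t^*)$ have opposite signs. By the intermediate value theorem, some $\lambda_j$ gives $k(t^*)=0$. The later choices $\lambda_{j+1},\lambda_{j+2},\dots$ affect only earlier times, so they preserve both equalities.

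The candidate is not alerted before $t^*$. Ever since it appeared, its line of sight has been close to $\mathbf e$ and its velocity close to $-\nu\mathbf e$. The defender has been at rest or moving toward it. Its range has thus decreased strictly, and it first equals $\rho_{\rm A}$ at $t^*$.

From $t^*$ to $0$, the flight stays near $r_0\mathbf e$ at range less than $\rho_{\rm B}$. It then lies on $\Sigma$, and it is captured by Lemma 7(b). Different intervals yield different intruders, because the detection times differ.

By Lemma 7(a), the arc is transverse to the radial direction. Lemma 3(b), with $\omega\ge ch^{1/3}$ and $\ell=2\tau h$, shows that each interval has a candidate with probability at least $1-\exp(-ch^{4/3}/T)\ge c$. The expected count is at least $c/h$, and (4) gives $J^*(T)\ge cT^{1/4}$. ∎

### B. Forward Cone Strategy

Under random detection the defender cannot time individual alerts. It instead runs almost straight through a cloud of alerted intruders, and steers at those just ahead of it.

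*Proof of the lower bound in Theorem 1(c).* Let $r_0=r_{\rm T}+\eta$ with $\eta>0$ small. The station is $\mathbf p_0=(r_0-\rho_{\rm A}/2)\mathbf e$, and the wait ends at time $0$.

*The cloud.* Consider an intruder whose radial course has radius $b$ at time $0$. If it has angle $\theta$ and is alerted at time $-s$, its position at time $0$ is
$$\mathbf z+\nu s\,\frac{\mathbf z-\mathbf p_0}{\|\mathbf z-\mathbf p_0\|},\qquad \mathbf z=(b+\nu s)\hat{\mathbf u}(\theta).$$
At $(b,\theta,s)=(r_0-\eta/2,\,0,\,\eta/(4\nu))$, this position is $r_0\mathbf e$. There its $s$-derivative is $2\nu\mathbf e$, and its $\theta$-derivative is a positive multiple of $\mathbf e^\perp$. Near these values, the joint density of $(\theta,s)$ is bounded below.

By the inverse function theorem, there are a fixed disc $U$ about $r_0\mathbf e$, inside the TSR, and a set $\mathcal I$ of at least $c/T$ indices such that
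$$\mathbb P(i\text{ is alerted and lies in }A\text{ at time }0)\ge c|A|\tag{9}$$
for $i\in\mathcal I$ and Borel $A\subset U$. The states of these intruders at time $0$ are independent.

*The run.* Fix a small angle $\alpha$, and put $w=\cos2\alpha-\nu>0$. Define $h$ by $h^{2+\nu/w}=T$. The defender moves at unit speed. Its heading is constant on each step $[jh,(j+1)h]$ and lies in $[-\alpha,\alpha]$. Let
$$Q_j=\{\mathbf p(jh)+d\,\hat{\mathbf u}(\varphi):\ wh/2\le d\le wh,\ |\varphi|\le\alpha\},\qquad P_j=\Phi_{jh,0}(Q_j).$$
By (3), a flight traced backward from $Q_j$ keeps $|\varphi|\le\alpha$, and its range grows at a rate between $w$ and $1-\nu$. This has three consequences.

- Its range at earlier grid times exceeds $wh$, so the sets $P_j$ are disjoint.
- For bounded $jh$, Liouville's formula gives
$$|P_j|\ge|Q_j|\exp\Big(-\int_0^{jh}\frac{\nu\,\mathrm dt}{w(t+h/2)}\Big)\ge ch^{2+\nu/w}=cT.$$
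- If $\alpha$ and a constant $\tau$ are small, then $P_j\subset U$ whenever $|jh-\frac{\rho_{\rm A}}{2(1-\nu)}|\le\tau$.

Call the latter steps *active*, and end the run after the last of them. By (2), for small $\eta,\alpha,\tau$ the defender stays in the arena. The flights from $P_j$ to $Q_j$ for active steps stay well inside the TSR, at range below $\rho_{\rm A}$.

In an active step, select the least $i\in\mathcal I$ that was alerted and in $P_j$ at time $0$, and head straight at it. It is now in $Q_j$ and flees along the same line, so it is captured within time $wh/(1-\nu)\le h$. In all other cases use heading $0$.

Condition on the earlier selections and their initial positions. This determines $P_j$. The unselected intruders remain independent, each conditioned only on avoiding some earlier sets $P_l$. Those sets are disjoint from $P_j$, so (9) still holds for $A=P_j$. Since only $O(1/h)=o(1/T)$ indices have been selected, the step succeeds with probability at least $c$.

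Thus (4) gives $J^*(T)\ge cT^{1-1/(2+\nu/w)}$. As $\alpha\to0$, this exponent tends to $1-1/(2+a)=1/(2-\nu)$. ∎

### C. Blind and Memoryless Intruders

*Proof of the lower bound in Theorem 1(a).* Take a station at a radius in $(r_{\rm T},R_{\rm D})$ and put $h=\sqrt T$. At each of $\lfloor1/h\rfloor$ times spaced by $h$, look for an intruder within $\nu(1-\nu)h/4$ of the station. By Lemma 3(b), there is one with probability at least $c$. Capturing it and returning takes at most $h/2$. No radial course qualifies twice, so (4) applies. ∎

Theorem 1 assumes that an alert is permanent. For comparison, call an intruder *memoryless* if it obeys (1) when $d<\rho_{\rm A}$ and heads for the origin at speed $\nu$ when $d>\rho_{\rm A}$. On $d=\rho_{\rm A}$, its velocity is a convex combination of the two, in the sense of Filippov [15].

**Proposition 1.** Suppose that the intruders are memoryless and $r_{\rm T}+3\rho_{\rm A}/(1-\nu)\le R_{\rm D}<R$. Then $J^*(T)\ge c$ for all small $T$. △

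*Proof.* Put $r_1=R_{\rm D}-\rho_{\rm A}$, and take the station $r_1\mathbf e+\rho_{\rm A}\mathbf e^\perp$. The circle $d=\rho_{\rm A}$ touches the ray through $\mathbf e$ at $r_1\mathbf e$.

An intruder with a small positive entry angle meets this circle just before the point of tangency. There its attack velocity points into the circle and its flight velocity points out. It therefore slides along the circle, with weight at least $1/2$ on the attack velocity, until it reaches $r_1\mathbf e$. It then leaves along the ray. This solution is unique in forward time because the inner field points strictly toward the circle [15]. The delay tends to zero with the entry angle.

When the wait ends, the open segment from $(r_1-\rho_{\rm A}/4)\mathbf e$ to $r_1\mathbf e$ thus holds at least $c/T$ intruders in expectation. The defender moves to $R_{\rm D}\mathbf e$ along the quarter circle about $r_1\mathbf e$, staying out of their range. They are then less than $(1+1/4+\pi/2)\rho_{\rm A}<3\rho_{\rm A}$ ahead of it.

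The defender now runs inward along the ray. The attack and flight velocities of these intruders both equal $-\nu\mathbf e$. It captures them all in less than $3\rho_{\rm A}/(1-\nu)$ time units, hence outside the target. Apply (4) with $h=T$. ∎

## V. Performance Limits for All Strategies

By Fatou's lemma, a bound $\mathbb E N(t)\le b\,(t+1)$ for all $t$ and all strategies gives $J^*(T)\le bT$. We prove such bounds one time window at a time.

### A. Blind Intruders

*Proof of the upper bound in Theorem 1(a).* Take a unit window, put $h=\sqrt T$, and choose an $h$-net of paths by (N1). For each path in the net, count the radial courses that come within $h$ of it. By Lemma 3(a), this count has mean at most $Ch/T=C/h$. The largest count bounds the number of captures in the window. By Lemma 2, its expectation is at most $C/h$. ∎

### B. Definite-Range Detection

*Proof of the upper bound in Theorem 1(b).* Put $h=T^{3/4}$, and take a window $[t_0,t_1]$ of length $\tau_1$. Let $X$ count the intruders that are alerted in this window and captured at any later time.

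An intruder alerted on arrival escapes at once. Every counted intruder is therefore alerted at range exactly $\rho_{\rm A}$. It is still uncaptured at $t_1$, and it then lies in the catchment at time $t_1$. By Lemma 5(d), that catchment is covered by a union $Z$ of at most $Ch^{-1}\ln(1/h)$ grid squares of side $h$ meeting $\mathcal B$.

Choose $\bar{\mathbf p}$ from an $h$-net of paths, within $h$ of the actual path on the window. The number of possible pairs $(\bar{\mathbf p},Z)$ is at most
$$\exp\big(Ch^{-1}\ln^2(1/h)\big).\tag{10}$$
Let $\bar\Phi$ be the flow of $\bar{\mathbf p}$, and let $\bar\Gamma_j$ be its engagement front for time $t_0+jh$.

Suppose that a counted intruder is alerted during $[t_0+jh,t_0+(j+1)h]$ and lies in the square $Q$ of $Z$ at time $t_1$. At ranges near $\rho_{\rm A}$, the flows of the two paths differ by $O(h)$. Hence, for a constant $L$:

1. the square $Q$ lies in $\bar\Gamma_j^{Lh}$;
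2. during that time step, the intruder's radial course comes within $Lh$ of the image of the center of $Q$ under $\bar\Phi_{t_1,t_0+jh}$.

Now fix a pair $(\bar{\mathbf p},Z)$. Let $I$ be the number of pairs $(j,Q)$ with property 1. Let $Y(\bar{\mathbf p},Z)$ be the number of radial courses with property 2 for at least one such pair. By Hölder's inequality and Lemma 4,
$$Ih^2\le\int_Z\sum\nolimits_j\mathbf 1_{\bar\Gamma_j^{Lh}}\le|Z|^{1/3}\,\Big\|\sum\nolimits_j\mathbf 1_{\bar\Gamma_j^{Lh}}\Big\|_{L^{3/2}}\lesssim h^{1/3}.$$
The variable $Y(\bar{\mathbf p},Z)$ is a sum of independent indicators. By Lemma 3(a),
$$\mathbb E\,Y(\bar{\mathbf p},Z)\le CIh^2/T\lesssim h^{1/3}/T=1/h.$$
Whatever the defender does, $X\le\max Y(\bar{\mathbf p},Z)$. Lemma 2 and (10) give $\mathbb EX\lesssim1/h$. Therefore $J^*(T)\lesssim T/h=T^{1/4}$. ∎

### C. Random Detection

*Proof of the upper bound in Theorem 1(c).* Put $r=T^{1/(2+a)}$ and $d_0=(\ln(1/T))^{-2/(q-1)}$.

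**Step 1: late detections are rare.** Every intruder appears at range at least $R-R_{\rm D}$. Before its range reaches $d_0$, it spends at least $d_0/2$ time units at range at most $2d_0$. Its integrated detection rate is then at least $cd_0^{1-q}=c\ln^2(1/T)$. So it reaches range $d_0$ unalerted with probability at most $T$. Such intruders contribute $O(1)$ expected captures per unit time. It remains to count those alerted at range at least $d_0$.

**Step 2: labels.** Fix a window $[t_0,t_0+d_0/4]$. For $t$ in the window with $\|\mathbf y_i(t)-\mathbf p(t)\|\ge d_0$, define the *label*
$$\boldsymbol\xi_i(t)=\Phi_{t,t_0}(\mathbf y_i(t)).$$
This backward flight keeps a range of at least $d_0/2$. The label depends only on $\theta_i$ and on the path up to time $t$.

If intruder $i$ is alerted at time $t$ and captured later, its label lies in the catchment at time $t_0$. For $E$ in the family $\mathcal E$ of Lemma 6, let $X_E$ count the detections in the window that occur at range at least $d_0$ with label in $E$. The number of eventual captures from such detections is at most $\max_EX_E$.

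Use the filtration generated by all entry angles, the defender's private randomness, and the past detections. For fixed $E$, the labels are predictable. Thus $X_E$ is the final value of a counting process with integrated intensity
$$\Lambda_E\le\mu d_0^{-q}\int_{t_0}^{t_0+d_0/4}\#\{i:\boldsymbol\xi_i(t)\in E\}\,\mathrm dt.\tag{11}$$

**Step 3: a bound on the integrand for all paths.** Labels can be computed with the field smoothed at scale $d_0/2$. Consider its backward flow maps over times at most $d_0/4$, for all paths. They are 1-Lipschitz and have $C$-Lipschitz inverses. Their $C^k$ norms on $\mathcal B$ are at most $C_kd_0^{-k}$. By (N2), they have a $T$-net $\mathcal G$ on $\mathcal B$ with $\ln\#\mathcal G\lesssim1$.

For $\Psi\in\mathcal G$, $E\in\mathcal E$, and a multiple $\bar t$ of $T$ in $[t_0-T,\,t_0+d_0/4]$, let
$$Y(\Psi,E,\bar t)=\#\{i:\ \Psi(\mathbf y_i(\bar t))\in E^{2T}\}.$$
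The set $\Psi^{-1}(E^{2T})$ is covered by $C|E^{3T}|/T^2$ discs of radius $CT$. Lemmas 3(a) and 6 give
$$\mathbb EY\le C|E^{3T}|/T\lesssim1/r.$$
Each $Y$ is a sum of independent indicators, and the logarithm of the number of triples is $\lesssim1/r$. By Lemma 2, $\mathbb E\max Y\lesssim1/r$.

Round $t$ down to a multiple of $T$, and replace the flow map by its net element. This moves each label by at most $2T$. Hence the integrand in (11) is at most $\max Y$, for every path, time and $E$.

**Step 4: conclusion.** It follows that $\mathbb E\max_E\Lambda_E\lesssim1/r$. A second use of Lemma 2 gives
$$\mathbb E\max_EX_E\le\ln\#\mathcal E+2\,\mathbb E\max_E\Lambda_E\lesssim1/r.$$
There are $4/d_0\lesssim1$ windows per unit time. Therefore $J^*(T)\lesssim T/r=T^{1/(2-\nu)}$. This completes the proof of Theorem 1. ∎

## VI. Conclusions

For periodically arriving intruders that flee along the line of sight, and under assumption (2), we found the exponent of the optimal capture fraction at every speed ratio below one. It is $1/4$ for definite-range detection and $1/(2-\nu)$ for random inverse-power detection, compared with $1/2$ for blind intruders. Flight thins out the intruders ahead of the defender. A predictable trigger, however, lets the defender concentrate them, and this effect is the stronger one.

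The results are asymptotic, and the constants have not been optimized. The Focusing strategy uses exact positions and an exact value of $\rho_{\rm A}$. The upper bounds require that an escaped intruder never returns, and Proposition 1 shows that resuming the attack can change the answer. It remains open whether the $T^{o(1)}$ factors can be removed, and how the exponent changes when the uncertainty in the detection time shrinks with $T$.
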